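\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\opt}{\mathrm{opt}}

\title{A Simple Auction for Weighted Nash Social Welfare\\ with Additive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng and Li proved that weighted Nash Social Welfare with additive valuations has a deterministic $(e^{1/e}+\epsilon)$-approximation algorithm whose running time is polynomial in the input size and $1/\epsilon$. We give a short, self-contained proof of their theorem.

The original proof and its later simplification by Feng, Hu and Li both solve a linear program and round the solution. We replace both steps by an ascending auction with a single rule: an agent whose bundle is worth less than her best value-to-cost ratio takes an item attaining that ratio, and the price of the item goes up. The analysis adds up two inequalities per agent. The same sum gives the approximation ratio and bounds the number of iterations.
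\end{abstract}

\section{Introduction}

An instance of the weighted Nash Social Welfare problem with additive valuations consists of a set $\calA$ of $n$ agents and a set $\calG$ of $m$ indivisible items. The agents have weights $w_i\ge 0$ that sum to $1$. Agent $i$ values item $j$ at $v_{ij}\ge 0$, and a set $S$ of items at $v_i(S):=\sum_{j\in S}v_{ij}$. All numbers are rational and written in binary. We look for a partition $(S_i)_{i\in\calA}$ of $\calG$ that maximizes
\[
    \prod_{i\in\calA} v_i(S_i)^{w_i},
\]
where $0^0=1$, and we write $\opt$ for the maximum. The objective comes from bargaining theory \cite{Nas50,Kal77}. The special case $w_i=1/n$ is called unweighted.

Already the unweighted problem is APX-hard \cite{Lee17}. Cole and Gkatzelis \cite{CG15} found the first constant-factor approximation for it, by rounding a market equilibrium. Ratios of $e$ and $2$ were obtained in \cite{AGSS17} and \cite{CDG17}. Barman, Krishnamurthy and Vaish \cite{BKV18} then reached $e^{1/e}+\epsilon\approx 1.445+\epsilon$ with a combinatorial algorithm. Their analysis rests on the fact that, for identical agents, an allocation that is envy-free up to one item (EF1) is $e^{1/e}$-approximate. Recently, Viswanathan \cite{Vis26} gave a randomized algorithm for the unweighted problem with a ratio strictly below $e^{1/e}$.

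For general weights, Brown, Laddha, Pittu and Singh \cite{BLPS24} obtained a ratio that depends on how far the weights are from uniform. Feng and Li \cite{FL25} removed this dependence and achieved $e^{1/e}+\epsilon$. They solve a configuration LP by the ellipsoid method, using a knapsack-type separation oracle, and apply Shmoys--Tardos rounding \cite{ST93}. They analyze the rounding by building, for each agent, an instance with identical agents, to which the EF1 bound applies. The simplest earlier proof that we know of is due to Feng, Hu and Li \cite{FHL26}. It replaces the configuration LP by a convex program, which is discretized into an LP of polynomial size. It keeps the rounding and the auxiliary instances, and analyzes them by a water-filling argument. The configuration LP has also led to constant ratios for the weighted problem with submodular valuations \cite{FHLZ25,BFHLZ}.

\subsection{Our Result and Techniques}

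This note gives a simpler proof of the main theorem of \cite{FL25}.

\begin{theorem}[Feng and Li \cite{FL25}]\label{thm:main}
Weighted Nash Social Welfare with additive valuations can be approximated within a factor of $e^{1/e}+\epsilon$, for every $\epsilon>0$, by a deterministic algorithm whose running time is polynomial in the input size and $1/\epsilon$.
\end{theorem}

The proof needs no relaxation, LP solver, rounding or auxiliary instance, and it does not use the EF1 bound. Apart from a bipartite matching test for $\opt=0$, the algorithm is one loop.

Let $\phi$ be the function that follows the tangent line $z/e$ of $\ln z$ up to $z=e$, and equals $\ln z$ from there on. Each item has a price, and agent $i$ perceives a price $p$ as the \emph{cost} $\phi^{-1}(p/w_i)$. Her \emph{target} $\tau_i$ is the best ratio of value to cost among all items. As long as her bundle is worth less than $\tau_i$, she keeps buying an item with the best ratio, and each purchase raises the price of that item a little. Up to small errors, at the end of the auction:
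\begin{itemize}
    \item every set $S$ has total price at least $w_i\ln(v_i(S)/\tau_i)$, because $\phi$ is subadditive and $\phi\ge\ln$;
    \item her own bundle $S_i$ has total price at most $w_i\ln(v_i(S_i)/\tau_i)+w_i/e$, because she buys only when she is below her target.
\end{itemize}
Our allocation and an optimum allocation have the same total price. So when we sum over the agents, the prices and the targets cancel, and the logarithms of the two objective values differ by at most $1/e$.

Several ingredients come from earlier work. Taking an item from its owner while raising its price by a small step is the classical auction method \cite{KC82,DGS86,Ber88}, which Garg and Kapoor \cite{GK06} combined with value-to-price ratios. Using such ratios together with an ``up to one item'' condition to approximate Nash Social Welfare is the idea of \cite{BKV18}. Kell and Sun \cite{KS21} gave a primal-dual algorithm based on weighted ratios for the smoothed objective $\sum_i w_i\ln(v_i(S_i)+\omega)$, with a guarantee that depends on $\omega>0$. The function $\phi$ is implicit in \cite{FHL26}: the linear functions $g_i(x_i,h)$ that define their convex program equal $\ln\tau+\sum_j x_{ij}\phi(v_{ij}/\tau)$ for $\tau=h/e$. Thus Lemma~\ref{lem:phi}(a) below is their upper bound, applied to an integral bundle. What we add is the auction with costs $\phi^{-1}(p/w_i)$ and its stopping rule. They make the loss at most $1/e$ for the actual bundle of each agent, so there is no distribution over bundles to construct or to average over.

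\section{$(e^{1/e}+\epsilon)$-Approximation Using an Auction}

We discard the agents of weight $0$. Then $\opt>0$ if and only if some matching gives every agent an item of positive value to her. We test this first, and output an arbitrary allocation if the test fails. Otherwise we scale the values so that the smallest positive one is $1$; hence $\opt\ge1$. Let $v_{\max}$ be the largest value after scaling. We may assume that $1/\epsilon$ is a positive integer, and we set
\[
    \delta:=\frac{\epsilon}{4m}.
\]
Section~\ref{sec:phi} contains the inequalities we need for $\phi$, Section~\ref{sec:auction} the auction, and Section~\ref{sec:analysis} its analysis.

\subsection{The Function $\phi$}\label{sec:phi}

Define
\[
    \phi(z):=\begin{cases} z/e & \text{if } 0\le z\le e,\\ \ln z & \text{if } z\ge e.\end{cases}
\]
This is a concave, strictly increasing bijection of $[0,\infty)$, and $\ln z\le\phi(z)\le z/e$ for all $z>0$.

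\begin{lemma}\label{lem:phi}
Let $z_1,\dots,z_k\ge0$ have sum $Z$.
\begin{enumerate}[label=(\alph*)]
    \item If $Z>0$, then $\sum_j\phi(z_j)\ge\ln Z$.
    \item If $Z-z_1\le1$, then $\sum_j\phi(z_j)\le\frac1e+\ln\max\{Z,1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A concave function with $\phi(0)=0$ is subadditive, so $\sum_j\phi(z_j)\ge\phi(Z)\ge\ln Z$. This is (a).

For (b), if $z_1\ge e$, then $\phi(z_1)=\ln z_1\le\ln Z$, and the other terms add up to at most $(Z-z_1)/e\le1/e$. If $z_1<e$, then $Z\le e+1$ and $\sum_j\phi(z_j)\le Z/e$. This suffices when $Z\le1$. For $Z\in[1,e+1]$, the inequality $Z/e\le 1/e+\ln Z$ holds at both ends of the interval, and hence throughout by the concavity of $\ln$.
\end{proof}

\subsection{The Auction}\label{sec:auction}

Prices are non-negative integer multiples of $\delta$. For every agent $i$ and every such price $p$, we fix a \emph{cost} $c_i(p)>0$ with
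\begin{equation}\label{eq:cost}
    p\;\le\; w_i\,\phi\big(c_i(p)\big)\;\le\; p+\delta.
\end{equation}
We take $c_i(0)=\delta$. For $p>0$ the reader can think of $c_i(p)=\phi^{-1}(p/w_i)$; the slack in \eqref{eq:cost} lets us work with finite precision. Applying \eqref{eq:cost} to $p$ and $p+\delta$ shows that $c_i$ is non-decreasing.

The auction maintains a price $p_j$ for each item and disjoint bundles $(S_i)_{i\in\calA}$. The \emph{target} of agent $i$ is always determined by the current prices:
\[
    \tau_i:=\max_{j\in\calG}\frac{v_{ij}}{c_i(p_j)}.
\]

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
Start with all prices $0$ and all bundles empty.

\smallskip
\textbf{While} some agent $i$ has $v_i(S_i)<\tau_i$: choose an item $j$ attaining the maximum in $\tau_i$, move $j$ to $S_i$, and increase $p_j$ by $\delta$.

\smallskip
Output the bundles, giving the remaining items to arbitrary agents.
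\end{minipage}}
\end{center}

We say that $i$ \emph{buys} $j$ in such an iteration. The item is taken from its current owner, if it has one. The owner may be $i$ herself, in which case only the price changes. Ties are broken by index. Three properties hold between iterations.
\begin{enumerate}[label=(P\arabic*)]
    \item Targets never increase, and $0<\tau_i\le U:=v_{\max}/\delta$.
    \item $w_i\,\phi(v_{ij}/\tau_i)\le p_j+\delta$ for every agent $i$ and every item $j$.
    \item $w_i\,\phi(v_{ij}/\tau_i)\ge p_j$ if $i$ is about to buy $j$.
\end{enumerate}
Indeed, (P1) holds because costs start at $\delta$ and never decrease, and every agent has an item of positive value. (P2) and (P3) follow from \eqref{eq:cost}, since $v_{ij}/\tau_i\le c_i(p_j)$ always, with equality for the item being bought.

\begin{theorem}\label{thm:time}
The auction stops after $O\big(\frac{m^2}{\epsilon}\log\frac{mv_{\max}}{\epsilon}\big)$ iterations. For a suitable choice of costs satisfying \eqref{eq:cost}, it runs in time polynomial in the input size and $1/\epsilon$.
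\end{theorem}

The proof is in Section~\ref{sec:time}. It uses the next lemma, which does not assume that the auction stops.

\subsection{The Analysis}\label{sec:analysis}

\begin{lemma}\label{lem:key}
Let $u_i:=\max\{v_i(S_i),\tau_i\}$. Initially and after every iteration,
\[
    \sum_{i\in\calA}w_i\ln u_i\;\ge\;\ln\opt-\frac1e-\frac\epsilon2.
\]
\end{lemma}

\begin{proof}
Write $p(S):=\sum_{j\in S}p_j$, and fix an agent $i$. For every set $S$ with $v_i(S)>0$, Lemma~\ref{lem:phi}(a) and (P2) give
\begin{equation}\label{eq:any}
    w_i\ln\frac{v_i(S)}{\tau_i}\;\le\;\sum_{j\in S}w_i\,\phi\Big(\frac{v_{ij}}{\tau_i}\Big)\;\le\; p(S)+\delta|S|.
\end{equation}
For her own bundle, we claim that
\begin{equation}\label{eq:own}
    p(S_i)-\delta|S_i|\;\le\;\frac{w_i}{e}+w_i\ln\frac{u_i}{\tau_i}.
\end{equation}
This is clear if $S_i=\emptyset$. Otherwise, let $j^*$ be the item of $S_i$ that she bought most recently, and let $\tau'\ge\tau_i$ be her target just before that purchase. She already held the rest of $S_i$ then, and she was below her target, so $v_i(S_i\setminus\{j^*\})<\tau'$. The last purchase of each $j\in S_i$ was made by $i$, when its price was $p_j-\delta$ and her target was at least $\tau'$. So (P3) gives $p_j-\delta\le w_i\,\phi(v_{ij}/\tau')$. We sum over $j\in S_i$ and apply Lemma~\ref{lem:phi}(b), with $j^*$ as the first index:
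\[
    p(S_i)-\delta|S_i|\;\le\;\frac{w_i}{e}+w_i\ln\max\Big\{\frac{v_i(S_i)}{\tau'},1\Big\}.
\]
As $\tau'\ge\tau_i$, this implies \eqref{eq:own}.

Now sum \eqref{eq:any} over the bundles of an optimum allocation, and sum \eqref{eq:own} over all agents. An item without an owner has never been bought and has price $0$. Therefore
\[
    \ln\opt-\sum_i w_i\ln\tau_i\;\le\; p(\calG)+m\delta\;=\;\sum_i p(S_i)+m\delta\;\le\;\frac1e+2m\delta+\sum_i w_i\ln\frac{u_i}{\tau_i}.
\]
The terms $w_i\ln\tau_i$ cancel, and $2m\delta=\epsilon/2$.
\end{proof}

When the loop ends, $u_i=v_i(S_i)$ for every $i$. By the lemma, the output has weighted Nash Social Welfare at least $\opt/e^{1/e+\epsilon/2}$. Finally, $e^{1/e+\epsilon/2}\le e^{1/e}+\epsilon$ holds at $\epsilon=0$ and at $\epsilon=1$, and so on all of $[0,1]$ by convexity. Together with Theorem~\ref{thm:time}, this proves Theorem~\ref{thm:main}.

\begin{remark}
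Inequality \eqref{eq:any} says that $\alpha_j=p_j+\delta$ and $\beta_i=w_i\ln\tau_i$ form a feasible solution to the dual of the configuration LP in \cite{FL25}. So, as in that paper, the guarantee also holds relative to the value of the LP.
\end{remark}

\section{The Running Time: Proof of Theorem~\ref{thm:time}}\label{sec:time}

Suppose that agent $i$ is about to buy item $j$. Then $u_i=\tau_i$. Every agent $k$ has $u_k\le U$, by (P1) and because $mv_{\max}\le U$. Since $\opt\ge1$ and $\epsilon\le1$, Lemma~\ref{lem:key} gives
\[
    w_i\ln\tau_i+(1-w_i)\ln U\ge-1,\qquad\text{that is,}\qquad w_i\ln\frac{U}{\tau_i}\le1+\ln U.
\]
By (P3), and because $\phi(z)\le1+\ln z$ for $z\ge1$,
\[
    p_j\;\le\; w_i\,\phi\Big(\frac{U}{\tau_i}\Big)\;\le\; w_i+w_i\ln\frac{U}{\tau_i}\;\le\;2+\ln U.
\]
Each purchase raises a price by $\delta$, so each item is bought at most $1+(2+\ln U)/\delta$ times. This gives the stated number of iterations, whatever the weights are.

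It remains to specify the arithmetic. If $w_i$ is tiny, a cost can be too large to write out, so we store costs in floating point, as $a2^b$ with $a$ rational and $b$ an integer. For $p>0$, let $q=p/w_i$, a rational number of polynomial length, and let $z=\phi^{-1}(q)$. Since $\phi'(t)\le1/t$ for all $t>0$, we have $\phi(2^\delta z)\le q+\delta$. Thus every number in $[z,2^\delta z]$ satisfies \eqref{eq:cost}. Now $\log_2z$ equals $\log_2(eq)$ if $q\le1$, and $q\log_2e$ otherwise. By evaluating the usual power series to polynomially many bits, we compute a rational $r$ within $\delta/4$ of $\log_2z+\delta/2$, then $b=\lfloor r\rfloor$, and then a rational $a$ with $\log_2a$ within $\delta/4$ of $r-b$. We set $c_i(p):=a2^b\in[z,2^\delta z]$.

An iteration only has to compare the ratios $v_{ij}/c_i(p_j)$ with one another and with $v_i(S_i)$. All of these have the form $a2^b$ with $a$ and $b$ of polynomial length. Two positive numbers $a2^b$ and $a'2^{b'}$ can be compared exactly in polynomial time: if $|b-b'|$ exceeds the total length of $a$ and $a'$, the exponents decide, and otherwise we write out $a2^{b-b'}$. So each iteration takes polynomial time, and Theorem~\ref{thm:time} follows. \qed

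\end{document}
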